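# Centered μP for Plain ReLU Networks: An Infinite-Depth Feature-Learning Limit and Learning-Rate Transfer for MLPs and CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning rates transfer across depth when training has an infinite-depth limit. Such limits, with feature learning, are known for residual networks, while plain ReLU networks are usually considered degenerate at large depth. We prove that plain ReLU MLPs and CNNs have one too. The hidden layers keep their He initialization, and there are no skip connections, normalization layers or shaped activations. At depth $L$, the first layer has a bias of order one and weights of order $1/L$, the μP output is multiplied by $L^{3/2}$, and the learning rate is $uL^{-5/2}$.

For one pass of SGD with any fixed number of steps, the predictions and feature geometry of a width-$n$ network converge to the solution of four explicit matrix differential equations. The error is $O\big(1/L+\sqrt{(L\log n)^3/n}\big)$, and the second term is sharp up to the logarithm. Consequently, the learning rate that minimizes validation loss in a sweep transfers across width and depth by the rule $\eta^\star\propto L^{-5/2}$. The three exponents are forced by non-degeneracy and a centered form of the arithmetic-mean update criterion.

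## 1 Introduction

A learning rate can be carried from a small network to a large one when both approximate the same limiting training process. The maximal update parameterization (μP) provides such a limit in width [5, 6], and its residual variants provide one in depth [7, 8]. For ReLU networks without skip connections, the available rule is $\eta\propto L^{-3/2}$. It is due to Jelassi et al. [2], and Zhang et al. [1] carried it to CNNs through their arithmetic-mean criterion, AM-μP.

That rule comes from a single linearized gradient step. It does not say whether the loss after training has a depth limit, or whether its minimizer transfers. There is reason to doubt both, since the kernels of a deep plain ReLU network forget the angles between inputs [14].

**A centered update budget.** Let $S_\ell$ be the mean-square change of a pre-activation in layer $\ell$ after one step. AM-μP asks that the average $\bar S$ over layers be one. In a deep ReLU network, however, the representations of different inputs point in nearly the same direction. Let $V_\ell$ be the mean-square difference between the pre-activations of two inputs, and $\bar V$ its average over layers. We compare the update with this input-dependent part of the signal and require
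$$\bar S\asymp\bar V .$$
The count $\bar S\asymp\eta^2L^3$ of [1, 2] is unchanged. The budget becomes $\bar V\asymp L^{-2}$, which gives $\eta\asymp L^{-5/2}$.

**Depth-aware first and last layers.** We feed the data in at the angular scale $1/L$, which $L$ ReLU layers distort by only a constant factor. We also magnify the output by $L^{3/2}$. In each layer, a fraction of order $1/L$ of the neurons then has a gate that depends on the input or on the training step. Over $L$ layers, these neurons have an effect of order one. We call this scaling *centered μP*.

**Main results.** Under centered μP, the actual SGD iterates of finite ReLU MLPs and CNNs have a joint width and depth limit (Theorem 1). The limit is a closed system of ordinary differential equations in depth, with no Gaussian integrals left to evaluate. A learning rate selected by validation loss at one size is nearly optimal at another after multiplication by $(L/L_0)^{-5/2}$ (Theorem 2).

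**Implications.** Neither skip connections nor a modified activation is needed for feature learning at infinite depth, or for depthwise transfer. In the regime where a plain ReLU network retains the geometry of its inputs, a step of size $L^{-3/2}$ is asymptotically too large (Theorem 3).

**Contributions.**

- **A depth limit of training.** To our knowledge, this is the first infinite-depth feature-learning limit for plain He-initialized ReLU networks.
- **A joint finite-size rate.** Width $n\gg(L\log n)^3$ suffices, and this exponent does not depend on the number of steps.
- **Transfer of the loss minimizer.** The guarantee concerns validation loss after training, for a nonlinear network, in width and depth together.
- **Uniqueness of the scaling.** The input scale, output gain and learning rate are determined up to constants.

**Organization.** Section 2 reviews earlier work. Section 3 defines the model and states the theorems. Section 4 works out explicit cases of the limit. All proofs are in the appendices.

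## 2 Related Work

### 2.1 Depth Rules from a Single Update

The $L^{-3/2}$ rule of [2] was extended to other architectures in [1, 3]. Chizat and Netrapalli [4] observed that it gives a vanishing decrease of the loss. They repaired this with a depth-dependent output gain, an idea that we use with a different exponent. Their analysis concerns an infinitesimal step at initialization, and they identify kernel degeneracy with several inputs as a remaining obstacle for ReLU MLPs.

### 2.2 Depth Limits and Proofs of Transfer

Depth limits of trained residual networks are studied in [7–9]. Quantitative joint limits are proved in [10] for branches scaled by $1/L$, and in [11] for linear branches scaled by $L^{-1/2}$. Hayou [12] proves learning-rate transfer in width for linear MLPs, and Wen et al. [13] study the speed of transfer across width and training horizon.

For plain ReLU networks, the collapse of correlations and of the tangent kernel is analyzed in [14]. Li and Nica [15] magnify the collapsed correlation by $\ell^2$ and obtain a differential equation at initialization. Our coordinates are a version of this magnification, applied throughout training. Other routes to a depth limit modify the activation [16], or use a special initialization and obtain a fixed kernel [17].

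### 2.3 Tools

Describing a wide trained network by kernels and response matrices is due to [5, 18]. We use the Gaussian conditioning method of [19, 20], written in orthonormal frames as in [21], and the arc-cosine formulas of [22]. Lemma 1 is a form of the classical positivity of spline kernels [23].

A direct Taylor expansion of training fails at the ReLU kink [24]. We avoid it by a change of variables, in the spirit of the change-of-measure approach to mean-field dynamics [25]. The main work is to expand one trained layer to order $1/L$, and to control sampling errors through $L$ layers whose Gram matrices degenerate at both ends.

## 3 Methods

### 3.1 Preliminaries: Centered μP

For vectors in $\mathbb R^n$, write $\langle a,b\rangle=a^\top b/n$ and $\|a\|^2=\langle a,a\rangle$. Let $\Lambda$ be a discrete torus with $N$ positions, and let $\mathcal K\subset\Lambda$ be a set of $k$ kernel offsets. An input is a map $x:\Lambda\to\mathbb R^{d_{\rm in}}$, whose values may be pixels or patches. With $\sigma(w)=\sqrt2\max(w,0)$ and $\sigma'(w)=\sqrt2\,1_{w>0}$, the network is
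$$
\begin{aligned}
z^1(p)&=\beta+\rho W^1x(p), & h^\ell(p)&=\sigma(z^\ell(p)),\\
z^{\ell+1}(p)&=\frac1{\sqrt k}\sum_{\Delta\in\mathcal K}W^{\ell+1}_\Delta h^\ell(p+\Delta), & f(x)&=\frac1N\sum_p\langle v,h^L(p)\rangle .
\end{aligned}\tag{1}
$$
All parameters are initially independent. Entries of $\beta,W^1,v$ are $\mathcal N(0,1)$, and those of $W^\ell_\Delta$ are $\mathcal N(0,1/n)$. The hidden layers are thus He-initialized, with the factors $\sqrt2$ and $k^{-1/2}$ written explicitly. An MLP is the case $\Lambda=\{0\}$.

The prediction is $\gamma f$. We keep $\beta,W^1,v$ fixed. At step $t$, each hidden matrix is updated on a batch $\mathcal B_t$ of samples $(x_\alpha,Y_\alpha)$:
$$
W\leftarrow W-\frac{\eta}{|\mathcal B_t|}\sum_{\alpha\in\mathcal B_t}\mathcal L'\big(\gamma f(x_\alpha),Y_\alpha\big)\,\nabla_Wf(x_\alpha).\tag{2}
$$
As in [2], $\eta$ multiplies the gradient of the μP output $f$. Equivalently, (2) is SGD on $\mathcal L(\gamma f,Y)$ with rate $\eta/\gamma$.

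**Centered μP regime.** For a base learning rate $u\ge0$, set
$$\boxed{\ \rho=L^{-1},\qquad \gamma=L^{3/2},\qquad \eta=uL^{-5/2}.\ }\tag{3}$$

### 3.2 Structural Assumptions

We train on $\mathcal B_0,\dots,\mathcal B_{T-1}$ and validate on $\mathcal B_T$. The number of steps and the batch sizes are arbitrary but fixed.

- **Kernel.** $\mathcal K$ contains $0$ and generates $\Lambda$. The usual centered stencils qualify.
- **Loss.** $\mathcal L(\cdot,Y)$ is real-analytic, as the square and logistic losses are.
- **One pass.** The vectors $x_\alpha(p)$, over all batches and positions, are distinct and nonzero. This holds almost surely for one epoch on data with a density.

Fix $U<\infty$ and take $u\in[0,U]$. Constants may depend on the data, the batches, the loss, $\Lambda$, $\mathcal K$ and $U$. They do not depend on $n$, $L$ or $u$.

**Sites.** A site is a pair $i=(\alpha,p)$, and $\mathcal I$ is the set of sites. Put $x_i=x_\alpha(p)$ and $i+\Delta=(\alpha,p+\Delta)$. Let $t(i)$ be the index of the batch containing $\alpha$, and write $j\prec i$ if $t(j)<t(i)$. A matrix is *causal* if its $(i,j)$ entry vanishes for $t(j)>t(i)$. It is *strictly causal* if that entry vanishes unless $j\prec i$.

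The vectors $z_i^\ell$, $h_i^\ell$ and $b_i^\ell=nN\,\partial f/\partial z_i^\ell$ are evaluated with the weights at time $t(i)$. The prediction on $x_\alpha$ at that time is $F_\alpha^{n,L}$.

### 3.3 The Infinite-Depth Limit of Training

The unknowns are four $\mathcal I\times\mathcal I$ matrices depending on relative depth $\tau\in[0,1]$. The symmetric matrices $Q$ and $G$ describe centered features and gradients. The responses $A$ and $B$ are strictly causal and causal, respectively.

Adjoin a reference site $0$, with $Q_{i0}=Q_{00}=0$, and define
$$
\theta_{ij}=\sqrt{Q_{ii}+Q_{jj}-2Q_{ij}},\qquad \Phi(Q)_{ij}=\frac{\theta_{ij}^3-\theta_{i0}^3-\theta_{j0}^3}{3\pi}.
$$
The *distances* of $Q$ are the numbers $\theta_{ij}$ with $i\ne j$ in $\{0\}\cup\mathcal I$. Write $\circ$ for the entrywise product. Let $\mathcal D(M)$ be the matrix with the off-diagonal entries of $M$ and zero row sums. The equations are
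$$
\begin{aligned}
Q'&=\Psi_Q, &\Psi_Q&=\Phi(Q)+2\big(AGA^\top+ABQ+QB^\top A^\top\big),\\
A'&=uR+\Psi_A, &\Psi_A&=-\tfrac1\pi\,\theta\circ A+2ABA,\\
-G'&=\Psi_G, &\Psi_G&=-\tfrac1\pi\,\theta\circ G+2\big(BQB^\top+BAG+GA^\top B^\top\big),\\
-B'&=\Psi_B, &\Psi_B&=\tfrac1\pi\,\mathcal D\big((A\circ G)/\theta-\theta\circ B\big)+2BAB .
\end{aligned}\tag{4}
$$
The division is entrywise and is needed only off the diagonal. The boundary conditions are
$$
Q_{ij}(0)=\frac1N\sum_{\Delta\in\Lambda}x_{i+\Delta}\cdot x_{j+\Delta},\qquad A(0)=0,\qquad G(1)=\mathbf 1\mathbf 1^\top,\qquad B(1)=0.\tag{5}
$$
The predictions and error signals close the system:
$$
F_\alpha=\frac1N\sum_p\big(A(1)\mathbf 1\big)_{(\alpha,p)},\qquad
r_{(\alpha,p)}=-\frac{\mathcal L'(F_\alpha,Y_\alpha)}{N|\mathcal B_{t(\alpha)}|},\qquad R_{ij}=r_j\,1_{j\prec i}.\tag{6}
$$
For $n\ge3$, set
$$\mathcal E(n,L)=\frac1L+\sqrt{\frac{(L\log n)^3}{n}}.$$

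**Theorem 1 (Joint width and depth limit).** *System (4)–(6) has a unique solution with positive distances on $[0,1]$, and this solution is analytic in $u$. There are $c,C>0$ such that the following holds for each $u\in[0,U]$ whenever $\mathcal E(n,L)\le c$. With probability at least $1-n^{-2}$, the network trained under (3) satisfies*
$$|F_\alpha^{n,L}-F_\alpha|\le C\,\mathcal E(n,L)$$
*for all samples. On the same event, for all sites and all $C\log L\le\ell\le L$,*
$$\Big|\,L\|h_i^\ell-h_j^\ell\|-\theta_{ij}(\ell/L)\Big|+\Big|\langle b_i^\ell,b_j^\ell\rangle-G_{ij}(\ell/L)\Big|\le C\,\mathcal E(n,L).$$

*Implication.* Width and depth may grow together. The width term cannot be improved beyond its logarithm: given the hidden layers, an initial prediction is Gaussian with variance $(1+O(\mathcal E))L^3/n$, while its limit is zero. The proof occupies Appendices B–D.

### 3.4 Transfer of the Optimal Learning Rate

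Let $\mathrm{Val}_{n,L}(u)$ be the mean loss on $\mathcal B_T$ after training, and let $\mathrm{Val}(u)$ be the corresponding quantity for (4)–(6). We tune $u$ on a deterministic grid $\mathcal G\subset[0,U]$. All network sizes below satisfy $\mathcal E\le c$.

**Theorem 2 (Zero-shot transfer).**

*(a) Let $|\mathcal G|\le\min(n_0,n)$, and let $\hat u$ minimize $\mathrm{Val}_{n_0,L_0}$ on $\mathcal G$. With probability at least $1-1/n_0-1/n$,*
$$\mathrm{Val}_{n,L}(\hat u)-\min_{\mathcal G}\mathrm{Val}_{n,L}\le C\big(\mathcal E(n_0,L_0)+\mathcal E(n,L)\big).$$

*(b) Suppose that $\mathrm{Val}'(0)<0$ and $\mathrm{Val}(U)\ge\mathrm{Val}(0)$. Then the minimizers of $\mathrm{Val}$ on $[0,U]$ form a finite set $\mathcal U^\star\subset(0,U)$. Let $d_\star$ be the largest order of vanishing of $\mathrm{Val}-\min\mathrm{Val}$ on this set. If $\mathcal G$ has at most $n$ points and is $\mathcal E(n,L)$-dense, then, with probability at least $1-1/n$, every best learning rate $\eta^\star$ in the sweep satisfies*
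$$\operatorname{dist}\big(L^{5/2}\eta^\star,\ \mathcal U^\star\big)\le C\,\mathcal E(n,L)^{1/d_\star}.$$

*Implication.* Part (a) needs neither convexity nor a unique optimum. Part (b) gives $\eta^\star=\Theta(L^{-5/2})$ as $\mathcal E\to0$, and $\eta^\star\sim u^\star L^{-5/2}$ when the limiting optimum is unique. The proof is in Appendix E.

To see why (3) is forced, consider an MLP with arbitrary depth-dependent scales $0<\rho\le1$ and $\gamma,\eta>0$. Fix $x\ne x'$, take one exact step on $x$ with $|\mathcal L'|=1$, and let $n\to\infty$. Define $S_\ell$ as the squared norm of the change in $z^\ell(x)$. At initialization, define
$$V_\ell=\|z^\ell(x)-z^\ell(x')\|^2,\qquad \chi=\langle b^1(x),b^1(x')\rangle.$$
If $\chi\to1$, the two backward signals become identical. If $\chi\to0$, they become uncorrelated however close the inputs are.

**Theorem 3 (Uniqueness of the exponents).** *As $L\to\infty$:*

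1. *$\chi$ stays away from $0$ and $1$ if and only if $\rho\asymp L^{-1}$. In that case $\bar V\asymp L^{-2}$.*
2. *Given $\rho\asymp L^{-1}$, we have $\bar S\asymp\bar V$ if and only if $\eta\asymp L^{-5/2}$. If $\eta L^{5/2}$ tends to $0$ or $\infty$, so does $\bar S/\bar V$.*
3. *Given both scalings, the prediction on $x$ changes by $\Theta(1)$ if and only if $\gamma\asymp L^{3/2}$.*

The proof is in Appendix A.

## 4 Explicit Cases of the Limit

For samples $\alpha,\alpha'$, define
$$
\Theta_{\alpha\alpha'}=\frac1{N^2}\sum_{p,p'}\frac14\sum_{a=0}^3\Big(1+\frac{\theta_{(\alpha,p),(\alpha',p')}(0)}{3\pi}\Big)^{-a}.
$$
For an MLP, $\theta_{ij}(0)=|x_i-x_j|$. Then $\Theta$ is a constant plus a mixture of Laplace kernels, so it is strictly positive definite on distinct inputs.

**Proposition 4.**

*(a) **Small steps.** At $u=0$, the distances are*
$$\theta^{\rm init}_{ij}(\tau)=\frac{\theta_{ij}(0)}{1+\tau\theta_{ij}(0)/(3\pi)}.$$
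*As the matrix $uR$ tends to zero,*
$$F_\alpha=-u\sum_{t<t(\alpha)}\frac1{|\mathcal B_t|}\sum_{\alpha'\in\mathcal B_t}\Theta_{\alpha\alpha'}\mathcal L'(F_{\alpha'},Y_{\alpha'})+O(|uR|^2).$$

*(b) **Features move.** Consider an MLP with $u>0$ and two samples $i,i'\in\mathcal B_1$. Suppose some $j\in\mathcal B_0$ has $r_j\ne0$ and $|x_i-x_j|\ne|x_{i'}-x_j|$. Then $\theta_{ii'}(\tau)>\theta_{ii'}^{\rm init}(\tau)$ for every $\tau\in(0,1]$.*

*(c) **Interior optima occur.** Take the square loss and any data with $\mathrm{Val}'(0)<0$. For every sufficiently large $U$, the hypotheses of Theorem 2(b) hold once the labels are multiplied by a sufficiently small positive constant.*

By (b), one step changes the distance between the representations of two unseen inputs by a factor that stays away from one as $n,L\to\infty$. The limit therefore learns features, on the scale at which the network distinguishes inputs. The proof is in Appendix E.

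## 5 Conclusion

Plain ReLU MLPs and CNNs have an explicit feature-learning limit at infinite depth. Under centered μP, finite networks approach it at a quantified rate, and a tuned learning rate transfers by
$$\eta(L)=\eta^\star(L_0)\,(L/L_0)^{-5/2}.$$

The results cover one pass, a scalar output, circular padding, and fixed first and last layers. Optimality is over an arbitrary fixed window of base learning rates, and the constants are not uniform in the number of samples or steps. The empirical slopes in [1] were measured under a different parameterization, so our theorems do not predict them.

**Outlook.** Repeated samples make some distances vanish at $\tau=0$, where the last equation of (4) becomes singular. Resolving this singularity would cover several epochs. Horizons that grow with depth also remain open.

## Reproducibility Statement

This paper is theoretical and reports no experiments. The proof of Lemma 2 gives a procedure for computing the limit by alternating forward and backward initial-value problems.

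## Appendix A. Rationale for the Exponents: Proof of Theorem 3

We use the arc-cosine formulas [22]. If centered Gaussians $z_i,z_j$ have covariance $H$ and correlation $\cos\vartheta$, then
$$
\mathbb E\,\sigma(z_i)\sigma(z_j)=H_{ij}+\frac{\sqrt{H_{ii}H_{jj}}}{\pi}(\sin\vartheta-\vartheta\cos\vartheta),\qquad
\mathbb E\,\sigma'(z_i)\sigma'(z_j)=1-\frac\vartheta\pi.\tag{7}
$$

**Input scale.** At infinite width and at initialization, (7) gives the covariance recursion, and $\chi=\prod_\ell(1-\vartheta_\ell/\pi)$ [14, 26]. The first angle is the angle between $(1,\rho x)$ and $(1,\rho x')$. It is of order $\rho$ and stays away from $\pi$.

The increment $1/\vartheta_{\ell+1}-1/\vartheta_\ell$ is a positive continuous function of $\vartheta_\ell\in(0,\pi]$, with limit $1/(3\pi)$ at zero. Hence
$$\vartheta_\ell\asymp(\ell+1/\rho)^{-1},\qquad -\log\chi\asymp\sum_\ell\vartheta_\ell\asymp\log(1+\rho L).$$
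The norms of the two pre-activations are preserved and differ by $O(\rho^2)$. Thus $V_\ell\asymp L^{-2}$ when $\rho\asymp L^{-1}$. This proves part 1.

**One exact step.** By the symmetry $v\mapsto-v$, assume $\mathcal L'=-1$. In the μP limit [5], a coordinate of layer $\ell$ has old value $g$ and new value $\tilde z=\tilde g+a_\ell\sigma'(g)\xi$. Here $(g,\tilde g)$ is centered Gaussian, $\mathbb Eg^2=q=1+\rho^2|x|^2$, and $\xi$ is an independent standard Gaussian. With $s_\ell=\mathbb E(\tilde g-g)^2$, we have $s_1=a_1=0$, $S_\ell=s_\ell+a_\ell^2$, and
$$
s_{\ell+1}=\mathbb E\big(\sigma(\tilde z)-\sigma(g)\big)^2,\qquad
a_{\ell+1}=a_\ell\,\mathbb E\,\sigma'(\tilde z)\sigma'(g)+\eta\,\mathbb E\,\sigma(\tilde z)\sigma(g).
$$
The change in $f$ is $a_L\mathbb E\,\sigma'(\tilde z)\sigma'(g)$.

For exact ReLU, this recursion follows at fixed $L$ from the conditioning identity (12) and the concentration step of Appendix D. Each matrix has a single left query, whose norm tends to one. In the backward pass, the additional term in (12) vanishes in the limit, by induction from the readout. Gates are evaluated only in the untrained network, and the updated forward pass is Lipschitz, so vanishing errors remain vanishing.

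Represent the variables through a standard Gaussian $\omega\in\mathbb R^3$, with $g=\sqrt q\,\omega_1$. Then $|\tilde z-g|\le C\sqrt{S_\ell}\,|\omega|$, so the two signs can differ only on a cone of spherical measure $O(\sqrt{S_\ell})$. Off this cone, $\sigma(\tilde z)-\sigma(g)=\sigma'(g)(\tilde z-g)$. Therefore
$$
s_{\ell+1}=(s_\ell+2a_\ell^2)\big(1+O(\sqrt{S_\ell})\big),\qquad a_{\ell+1}=(a_\ell+\eta q)\big(1+O(\sqrt{S_\ell})\big).
$$
Suppose $\bar S\le KL^{-2}$. Then $\max_\ell S_\ell\le K/L$ and $\sum_\ell\sqrt{S_\ell}\le\sqrt K$. The products of the error factors are bounded above and below, which gives
$$\bar S\asymp\eta^2L^3,\qquad |f_{\rm new}-f_{\rm old}|\asymp\eta L.\tag{8}$$

It remains to show that $\eta=O(L^{-5/2})$ implies $\bar S=O(L^{-2})$. For $g>0$, the function $w\mapsto(\sigma(w)-\sigma(g))^2-2w^2$ is concave. Jensen's inequality in $\xi$, followed by (7), gives $s_{\ell+1}\le s_\ell+2a_\ell^2$. Also,
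$$0\le a_{\ell+1}\le a_\ell+\eta\big(q+\sqrt{qs_{\ell+1}}\big).$$
Induction yields $a_\ell=O(\eta\ell)$ and $S_\ell=O(\eta^2\ell^3)$, as required. Parts 2 and 3 now follow from (8), applied along subsequences where necessary. ∎

## Appendix B. The Limit Equations Are Well Posed

From now on, $|M|$ is the largest absolute entry of a matrix $M$.

**Lemma 1 (Positivity).** *For each $K$ there is $K_0>0$ such that, if $Q\succeq0$ and $|Q|\le K$, then*
$$\Phi(Q)+K_0Q\succeq0,\qquad K_0\mathbf 1\mathbf 1^\top-\theta/\pi\succeq0.$$
*Both matrices are positive definite if the distances of $Q$ are positive.*

*Proof.* Write $Q$ as the Gram matrix of vectors in $\mathbb R^{\mathcal I}$ of length less than $a=\sqrt K+1$. Let $s_i$ be their projections on a uniformly random direction. Direct integration gives
$$
\begin{aligned}
\int_{-a}^a(|s_i-w|-|w|)(|s_j-w|-|w|)\,dw&=2as_is_j+\tfrac13\big(|s_i-s_j|^3-|s_i|^3-|s_j|^3\big),\\
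\int_{-a}^a\operatorname{sgn}(s_i-w)\operatorname{sgn}(s_j-w)\,dw&=2a-2|s_i-s_j|.
\end{aligned}
$$
The left sides are Gram matrices. Averaging over the direction proves both inequalities, because the averages of $s_is_j$, $|s_i-s_j|^3$ and $|s_i-s_j|$ are fixed positive multiples of $Q_{ij}$, $\theta_{ij}^3$ and $\theta_{ij}$.

If the distances are positive, the $s_i$ are almost surely distinct and nonzero. Each function in either family then has its own kink or jump, so each family is linearly independent. ∎

**Lemma 2 (Global solution).** *System (4)–(6) has a unique solution with positive distances. It is analytic in $\tau$ and $u$, and invariant under simultaneous shifts of both indices. Moreover, $Q\succ0$ on $(0,1]$, $G\succ0$ on $[0,1)$, and $B\mathbf 1=0$.*

*Proof.* Let $\mathcal I_t$ be the set of sites of time at most $t$. We solve on these sets in order.

*Forward pass.* By causality, the equations for $(Q,A)$ on $\mathcal I_t$ involve $G,B,r$ only on $\mathcal I_{t-1}$, where they are known. They form an initial-value problem, analytic wherever the distances are positive. The one-pass assumption makes the initial distances positive. By Lemma 1,
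$$Q(\tau)=(1-K_0\tau)Q(0)+\tau\big(\Phi(Q(0))+K_0Q(0)\big)+O(\tau^2)\succ0$$
for small $\tau>0$.

Suppose $Q\succ0$ up to some depth. In a new row of $ABA$, the last two factors use only old entries. Each new row of $A$ thus solves a linear equation with bounded coefficients, plus the damping term $-\theta\circ A/\pi$. Hence $A$ stays bounded.

Since $\Phi(Q)_{ii}\le0$, we have $(\operatorname{tr}Q)'\le C(1+\operatorname{tr}Q)$, so $Q$ stays bounded. Lemma 1 now gives $Q'\succeq MQ+QM^\top$, where $M=2AB-K_0I/2$ is bounded. The least eigenvalue of $Q$ can therefore decrease at most exponentially. The solution extends to $\tau=1$, and (6) determines the new predictions and error signals.

*Backward pass.* On $\mathcal I_t$, collect the new rows of $B$ and the entries $G_{ij}$ with $t(j)<t(i)=t$. Since $A$ is strictly causal, these solve a closed inhomogeneous linear system. Given them, so do the entries $G_{ij}$ with $t(i)=t(j)=t$. Both systems are solvable on $[0,1]$.

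Near $\tau=1$,
$$G(\tau)=\mathbf 1\mathbf 1^\top-(1-\tau)\theta(1)/\pi+O((1-\tau)^2),$$
which is positive definite for $\tau<1$ by Lemma 1. The Schur product theorem gives $-G'\succeq MG+GM^\top$ with $M=2BA-K_0I/2$, so positivity persists. Finally, $-(B\mathbf 1)'=2BA(B\mathbf 1)$, and hence $B\mathbf 1=0$.

Uniqueness and analytic dependence hold in each pass. Shift invariance follows from uniqueness. ∎

By compactness of $[0,1]\times[0,U]$, the solution and its first two $\tau$-derivatives are bounded. The distances and the entries $G_{ii}$ are bounded below.

## Appendix C. Expansion of One Trained Layer

Put $\epsilon=L^{-1/2}$. On vectors indexed by $\{0\}\cup\mathcal I$, define the magnification
$$(Zz)_0=z_0,\qquad (Zz)_i=\epsilon^{-2}(z_i-z_0).$$
A *state* consists of
$$\Sigma=\begin{pmatrix}q&m^\top\\ m&Q\end{pmatrix}\succeq0,\qquad A,\qquad G\succeq0,\qquad \hat B=(\nu\ \ B),$$
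where $A$ is strictly causal, $B$ is causal, and $\nu$ is a column indexed by $\mathcal I$. Let $\hat A$ be $A$ with a zero row added for site $0$.

For independent $g\sim\mathcal N(0,\Sigma)$ and $\xi\sim\mathcal N(0,G)$, the *neuron equations* are
$$
\hat z=g+\epsilon\hat Ab,\qquad z=Z^{-1}\hat z,\qquad \hat h=Z\sigma(z),\qquad b=\sigma'(z)\circ(\xi+\epsilon\hat B\hat h).\tag{9}
$$
They are solved in time order. Note that $|\hat h_i|\le\sqrt2|\hat z_i|$. Define
$$
\Sigma^+=\mathbb E\,\hat h\hat h^\top,\qquad G^-=\mathbb E\,bb^\top,
$$
$$
\epsilon A^+_{ij}=\partial_{\mu'_j}\mathbb E\,\hat h_i(g,\xi+\mu')\big|_{\mu'=0},\qquad
\epsilon\hat B^-_{ij}=\partial_{\mu_j}\mathbb E\,b_i(g+\mu,\xi)\big|_{\mu=0}.
$$
The proof below shows that these derivatives exist. The matrices $A^+$ and $\hat B^-$ inherit the causality of $A$ and $\hat B$. Set
$$\kappa=\epsilon^2+|q-1|+|m|+|\nu|+|B\mathbf 1|.$$

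**Lemma 3 (One layer is an Euler step).** *Fix $K$. Suppose that the entries of the state are at most $K$ in absolute value, and that the distances of $Q$ are at least $1/K$. Suppose also that $\Sigma\succeq\lambda I$ and $|A|^2\le K\lambda$ for some $\lambda\in(0,1]$. If $\kappa$ is sufficiently small, then*
$$
\begin{aligned}
\Sigma^+&=\Sigma+\epsilon^2\operatorname{diag}(0,\Psi_Q)+O(\epsilon^2\kappa),\\
A^+&=A+\epsilon^2\Psi_A+O(\epsilon^2\kappa),\\
G^-&=G+\epsilon^2\Psi_G+O(\epsilon^2\kappa),\\
\hat B^-&=\hat B+\epsilon^2(0\ \ \Psi_B)+O(\epsilon^2\kappa+\epsilon^4\lambda^{-1/2}).
\end{aligned}
$$
*The constants and the smallness threshold depend only on $K$ and $|\mathcal I|$. If $A=0$, the first two formulas also hold for singular $\Sigma$.*

*Proof.* The last assertion follows from the others by continuity in $\Sigma$, since $A^+=0$ in that case.

**Step 1: a model with a common gate.** Write $d_i=\sigma'(z_i)$, so that $\sigma(z_i)=d_iz_i$. Define a reference model by replacing every $d_i$ in (9) by $d_0$. In this model, $\hat h$ and $b$ vanish when $g_0\le0$. When $g_0>0$,
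$$
\hat h=\sqrt2\,M(g+\sqrt2\,\epsilon\hat A\xi),\qquad b=\sqrt2\,M'(\xi+\sqrt2\,\epsilon\hat Bg),
$$
where $M=(I-2\epsilon^2\hat A\hat B)^{-1}$ and $M'=(I-2\epsilon^2BA)^{-1}$.

A quadratic form in $(g,\xi)$ has half of its mean on $\{g_0>0\}$. Also, the derivative in $\mu$ equals $\mathbb E[bg^\top]\Sigma^{-1}$. The four outputs of the reference model, in the order of the lemma, are therefore
$$
M(\Sigma+2\epsilon^2\hat AG\hat A^\top)M^\top,\qquad AM',\qquad M'(G+2\epsilon^2\hat B\Sigma\hat B^\top)M'^\top,\qquad M'\hat B .
$$
Expanding them gives the original state, plus $\epsilon^2$ times the terms with coefficient $2$ in (4), plus $O(\epsilon^2\kappa)$.

**Step 2: moving the coupling into the density.** Replace the two explicit factors $\epsilon$ in (9) by a parameter $s$, keeping $Z$ fixed. Shift $g$ by $\mu$ and $\xi$ by $\mu'$. For fixed $\xi$, the vector
$$b=\sigma'(z)\circ(\xi+\mu'+s\hat B\hat h)$$
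is an explicit function of $\hat z$, and $g=\hat z-\mu-s\hat Ab$. Each coordinate is translated by a function of earlier coordinates. This map is thus a bijection preserving Lebesgue measure, even though it is discontinuous.

Write $\hat z=\Gamma\omega$, where $\Gamma$ is the lower-triangular square root of $\Sigma$ with site $0$ first. If $\varphi$ is the standard Gaussian density, then
$$
\mathbb E\,\psi=\mathbb E_\xi\int\psi\;\varphi\big(\omega-\Gamma^{-1}\mu-s\Gamma^{-1}\hat Ab\big)\,d\omega,\qquad \psi\in\{\hat h,\ b,\ \hat h\hat h^\top,\ bb^\top\}.\tag{10}
$$
The same formula holds in the reference model. At fixed $\omega$, the gates no longer depend on $s,\mu,\mu'$.

By assumption, $|\Gamma^{-1}\hat A|\le C$. Take $|s|\le s_0$, and let $\Gamma^{-1}\mu$ and $\mu'$ be bounded. Then $|b|\le C(1+|\omega|+|\xi|)$. The integrand, and its derivatives of order at most four in $(s,\Gamma^{-1}\mu,\mu')$, are bounded by
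$$C(1+|\omega|+|\xi|)^C\exp\big(-|\omega|^2/4+Cs_0^2|\xi|^2\big),$$
with Euclidean norms. This is integrable for a small constant $s_0$.

The integrands of the two models agree unless some $d_i\ne d_0$. That event requires $|\hat z_0|\le\epsilon^2|\hat z_i|$. Since $\hat z_0=\sqrt q\,\omega_0$, it lies in the cone $\{|\omega_0|\le C\epsilon^2|\omega|\}$, which has spherical measure $O(\epsilon^2)$. The dominating function is radial in $\omega$. Hence the difference between the two models, with all the derivatives just listed, is $O(\epsilon^2)$. A derivative in $\mu$ itself costs a further factor $\lambda^{-1/2}$.

The substitution $(s,\xi,\mu')\mapsto(-s,-\xi,-\mu')$ fixes $\hat z$ and changes the sign of $b$. The two second moments are therefore even in $s$, and the two mean derivatives are odd.

Now apply Taylor's theorem at $s=\epsilon$. The corrections to $\Sigma^+$ and $G^-$ equal the differences between the models at $s=0$, up to $O(\epsilon^4)$. The corrections to $A^+$ and $\hat B^-$ equal the differences of the first $s$-derivatives of the mean derivatives, up to $O(\epsilon^4)$ and $O(\epsilon^4\lambda^{-1/2})$ respectively. It remains to compute these Gaussian quantities.

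**Step 3: the kernels.** At $s=0$, the vector $z$ has covariance
$$H_{ij}=q+\epsilon^2(m_i+m_j)+\epsilon^4Q_{ij},\qquad m_0=0.$$
For $i\ne j$, let $\vartheta_{ij}$ be the correlation angle and put $J_{ij}=(H_{ii}H_{jj}-H_{ij}^2)^{1/2}$. Then
$$H_{ii}=1+O(\kappa),\qquad H_{ij}-H_{ii}=O(\epsilon^2\kappa),\qquad J_{ij}^2=\epsilon^4\theta_{ij}^2H_{ii}-(H_{ij}-H_{ii})^2.$$
Since $\tan\vartheta_{ij}=J_{ij}/H_{ij}$, it follows that
$$
J_{ij},\ \vartheta_{ij}=\epsilon^2\theta_{ij}(1+O(\kappa)),\qquad J_{ij}/H_{ii}-\vartheta_{ij}=O(\epsilon^4\kappa).\tag{11}
$$
By (7),
$$\mathbb E\,\sigma(z_i)\sigma(z_j)-H_{ij}=\epsilon^6\theta_{ij}^3/(3\pi)+O(\epsilon^6\kappa).$$
Conjugating by $Z$ gives the correction $\epsilon^2\operatorname{diag}(0,\Phi(Q))+O(\epsilon^2\kappa)$ to $\Sigma^+$. The correction to $G^-$ is $-\vartheta\circ G/\pi$. Both agree with (4).

**Step 4: the responses.** Let $\mathbb E_\zeta$ denote expectation for $z\sim\mathcal N(\zeta,H)$, where $\zeta=Z^{-1}\mu$, and write $\partial_l=\partial/\partial\zeta_l$. Since $Z^{-1}\hat A=\epsilon^2\hat A$, differentiating the density in (10) at $s=0$ applies the operator
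$$\epsilon^2\sum_{l,j}A_{lj}\,d_j(\xi_j+\mu_j')\,\partial_l$$
to that density.

The expectations $\mathbb E_\zeta[\hat h_id_j]$ and $\mathbb E_\zeta[d_id_j]$ depend only on $\zeta_0,\zeta_i,\zeta_j$. In the sum, $l\ne0$ and $l\ne j$, so only $l=i$ contributes. We obtain, at $\mu=0$ and at $\mu'=0$ respectively,
$$
\partial_s\mathbb E\,\hat h_i=\sum_jA_{ij}\mu'_j\,\mathbb E[d_id_j],
$$
$$
\partial_s\mathbb E\,b_i=\sum_jP_{ij}\,\mathbb E_\zeta[d_i\sigma(z_j)]+\epsilon^2\sum_jA_{ij}G_{ij}\,\partial_i\mathbb E_\zeta[d_id_j].
$$
Here $P=\hat BZ$, so $P_{ij}=\epsilon^{-2}B_{ij}$ for $j\ne0$, and $P_{i0}=\nu_i-\epsilon^{-2}(B\mathbf 1)_i$. We set $A_{i0}G_{i0}=0$. The first formula gives the correction $-\vartheta\circ A/\pi$, as required.

For the second formula, conditioning on $z_i$ gives the following values at $\zeta=0$, for $j\ne i$:
$$
\partial_j\mathbb E_\zeta[d_i\sigma(z_j)]=1-\frac{\vartheta_{ij}}\pi,\qquad
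\partial_i\mathbb E_\zeta[d_i\sigma(z_j)]=\frac{J_{ij}}{\pi H_{ii}},
$$
$$
\partial_i\partial_j\mathbb E_\zeta[d_id_j]=\frac1{\pi J_{ij}},\qquad
\partial_i^2\mathbb E_\zeta[d_id_j]=-\frac{H_{ij}}{\pi H_{ii}J_{ij}}.
$$
Also $\partial_i\mathbb E_\zeta[d_i\sigma(z_i)]=1$. The $\zeta$-Jacobian of $\partial_s\mathbb E\,b$ is thus $P+\Xi$, where
$$
\pi\Xi_{ij}=-P_{ij}\vartheta_{ij}+\frac{\epsilon^2A_{ij}G_{ij}}{J_{ij}}\quad(j\ne i),\qquad
\pi\Xi_{ii}=\sum_{j\ne i}\Big(\frac{P_{ij}J_{ij}}{H_{ii}}-\frac{\epsilon^2A_{ij}G_{ij}H_{ij}}{H_{ii}J_{ij}}\Big).
$$
The reference model gives $P$, so the correction to $\hat B^-$ is $\Xi Z^{-1}$. Its column $0$ consists of the row sums of $\Xi$, and its other entries are $\epsilon^2\Xi_{ij}$.

By (11) and the bound on $H_{ij}-H_{ii}$, the row sums are $O(\epsilon^2\kappa)$. Moreover, $\Xi_{i0}=O(\kappa)$, and
$$\pi\Xi_{ij}=A_{ij}G_{ij}/\theta_{ij}-\theta_{ij}B_{ij}+O(\kappa)\qquad(j\ne0,i).$$
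These three facts determine $\Xi_{ii}$ up to $O(\kappa)$ and give the $\mathcal D$-term in $\Psi_B$. ∎

## Appendix D. Proof of Theorem 1

Lemma 2 proves the assertions about (4)–(6). Put $\delta=(\log n)^{3/2}/\sqrt n$ and $\mathcal E=\mathcal E(n,L)$, so that $\delta\le\epsilon^3\mathcal E$.

Realize site $0$ by passing the zero input through the initial network, before the other sites of time $0$. Its activations are constant in space, and we set $0+\Delta=0$. Write $\hat z^\ell=Zz^\ell$ and $\hat h^\ell=Zh^\ell$. Write $b^\ell_i=\sigma'(z_i^\ell)\circ\bar b_i^\ell$, where $\bar b^\ell_i=nN\,\partial f/\partial h_i^\ell$. We also run a backward pass at time $T$.

Define $(\mathcal AM)_{ij}=k^{-1}\sum_{\Delta\in\mathcal K}M_{i+\Delta,j+\Delta}$, and define $\mathcal A^*$ in the same way using $-\Delta$. Neither operator increases $|M|$ or decreases the least eigenvalue of a symmetric matrix.

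From here on, $W$ denotes an initial matrix, and $r^{n,L}$ denotes the error signals of the finite network. Summing the updates (2) gives the exact identities
$$
\begin{aligned}
\hat z_i^{\ell+1}&=\frac1{\sqrt k}\sum_\Delta W^{\ell+1}_\Delta\hat h^\ell_{i+\Delta}+\frac{u\epsilon^3}k\sum_{j\prec i}\sum_\Delta r_j^{n,L}\langle h^\ell_{i+\Delta},h^\ell_{j+\Delta}\rangle\, b_j^{\ell+1},\\
\bar b_i^\ell&=\frac1{\sqrt k}\sum_\Delta (W_\Delta^{\ell+1})^\top b^{\ell+1}_{i-\Delta}+\frac{u\epsilon^5}k\sum_{j\prec i}\sum_\Delta r_j^{n,L}\langle b^{\ell+1}_{i-\Delta},b_j^{\ell+1}\rangle\, h^\ell_{j+\Delta}.
\end{aligned}
$$

### D.1 Gaussian conditioning

Each matrix $W=W_\Delta^{\ell+1}$ is queried on the right by the vectors $\hat h_i^\ell$ and on the left by the vectors $b_j^{\ell+1}$. Apply Gram–Schmidt in the order of the queries:
$$\hat h^\ell=\Gamma e,\qquad b^{\ell+1}=\Gamma'e'.$$
The lower-triangular matrices $\Gamma,\Gamma'$ act on site indices. If a query is linearly dependent on earlier ones, choose any new orthonormal vector.

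Given all previous answers, the restriction of $W$ to the unqueried left and right subspaces is still a Gaussian matrix with the original variance. This follows by induction, because each query is determined by the past and reveals a linear function of one matrix.

Complete the fresh part of each answer with independent Gaussian components in the missing directions. We obtain standard Gaussian vectors $\omega_i,\omega'_j\in\mathbb R^n$, each independent of everything that precedes it, such that
$$
\begin{aligned}
We_i&=\omega_i+\sum_{j\prec i}\big(\langle\omega'_j,e_i\rangle-\langle\omega_i,e'_j\rangle\big)e'_j,\\
W^\top e'_j&=\omega'_j+\sum_{t(i)\le t(j)}\big(\langle\omega_i,e'_j\rangle-\langle\omega'_j,e_i\rangle\big)e_i .
\end{aligned}\tag{12}
$$
For example, if $j\prec i$, then $\langle We_i,e'_j\rangle=\langle e_i,W^\top e_j'\rangle=\langle e_i,\omega'_j\rangle$, since $e_i$ is orthogonal to the earlier right queries.

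Restoring the index $\Delta$, set
$$
g_i^{\ell+1}=k^{-1/2}\sum_\Delta(\Gamma\omega_\Delta)_{i+\Delta},\qquad
\xi_i^\ell=k^{-1/2}\sum_\Delta(\Gamma'\omega'_\Delta)_{i-\Delta}.
$$
At the boundaries, set $g^1_0=\beta$, $g_i^1=W^1x_i$ and $\xi_i^L=v$. With their coefficients held fixed, these linear forms have coordinate covariances
$$\Sigma^{\ell+1}=\mathcal A\operatorname{Gram}(\hat h^\ell),\qquad G^\ell=\mathcal A^*\operatorname{Gram}(b^{\ell+1}).$$
The boundary covariances are $\Sigma^1=\operatorname{diag}(1,Q^{\rm in})$, where $Q^{\rm in}_{ij}=x_i\cdot x_j$, and $G^L=\mathbf 1\mathbf 1^\top$.

As long as the Gram matrices are invertible, the remaining terms in (12) are combinations of earlier query vectors. Hence **every neuron in layer $\ell$ satisfies (9) exactly**, with common random coefficients $A^\ell,\hat B^\ell$. We have $A^1=0$ and $\hat B^L=0$.

This defines a random state in each layer. During forward pass $t$, we pad $G^\ell$ and $\hat B^\ell$ with zeros at time $t$. By causality, the padding affects no forward quantity.

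### D.2 Concentration and the layer recursion

The coordinates of the underlying Gaussian vectors give $n$ independent standard Gaussian samples in each layer, of fixed dimension. Write $\mathsf w$ for one such sample. Consider the functions
$$\hat h_i\hat h_j,\qquad b_ib_j,\qquad \hat h_i\mathsf w_a,\qquad b_i\mathsf w_a,$$
over all choices of $A,\hat B$ and of linear forms $g,\xi$ whose coefficients are bounded by a fixed constant. These functions are bounded by $C|\mathsf w|^2$, uniformly in $\epsilon\le1$.

Each function is computed from a bounded number of parameters by a bounded number of arithmetic operations and sign tests. Such a class has bounded VC-subgraph dimension [27]. For a class of bounded VC-subgraph dimension with values in $[-M,M]$, the expected uniform sampling error is $O(M/\sqrt n)$ [28].

Truncate at $|\mathsf w|^2\le C\log n$ and apply the bounded-differences inequality. Except with probability $O(n^{-4})$ per layer, all these empirical means are within $O(\delta)$ of their Gaussian expectations. The bound is uniform in the coefficients, so it applies to the random states above.

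In (12), the inner product of a Gaussian vector with a unit vector determined before it is $\mathcal N(0,1/n)$. We also require all such products to be $O(\delta)$. Since $L\le n$, all our requirements hold together with probability at least $1-n^{-2}$. We work on this event.

When $\Gamma$ and $\Gamma'$ are bounded, (12) gives
$$
\begin{aligned}
W_\Delta\hat h_i&=(\Gamma\omega_\Delta)_i+\sum_{j\prec i}\big(\langle\omega'_{\Delta,j},\hat h_i\rangle+O(\delta)\big)e'_j,\\
W_\Delta^\top b_i&=(\Gamma'\omega'_\Delta)_i+\sum_{t(j)\le t(i)}\big(\langle\omega_{\Delta,j},b_i\rangle+O(\delta)\big)e_j .
\end{aligned}
$$
The covariance of a function with a standard Gaussian coordinate is the derivative of its mean under a shift of that coordinate. Thus
$$
\begin{aligned}
\langle\omega'_{\Delta,j},\hat h_i\rangle&=\frac{\epsilon}{\sqrt k}\sum_lA^+_{il}\Gamma'_{l-\Delta,j}+O(\delta),\\
\langle\omega_{\Delta,j},b_i\rangle&=\frac{\epsilon}{\sqrt k}\sum_l\hat B^-_{il}\Gamma_{l+\Delta,j}+O(\delta).
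\end{aligned}
$$
In the main terms, $\Gamma'e'$ and $\Gamma e$ recombine into $b$ and $\hat h$. Only the errors need an inverse Gram matrix.

Let $\lambda_h^\ell$ and $\lambda_b^\ell$ be the least eigenvalues of $\operatorname{Gram}(\hat h^\ell)$ and $\operatorname{Gram}(b^\ell)$. Suppose Lemma 3 applies in layer $\ell$. Then $\langle h_i^\ell,h_j^\ell\rangle=1+O(\kappa+\delta)$. Summing over $\Delta$ and adding the weight updates, we obtain
$$
\begin{aligned}
\operatorname{Gram}(\hat h^\ell)&=\Sigma^++O(\delta),\\
A^{\ell+1}&=\mathcal AA^++\epsilon^2uR^{n,L}+O\Big(\epsilon^2\kappa+\epsilon^2\mathcal E\big/\sqrt{\lambda_b^{\ell+1}}\Big),
\end{aligned}\tag{13}
$$
$$
\begin{aligned}
\operatorname{Gram}(b^\ell)&=G^-+O(\delta),\\
\hat B^{\ell-1}&=\mathcal A^*\hat B^-+O\Big(\epsilon^4+\epsilon^2\mathcal E\big/\sqrt{\lambda_h^{\ell-1}}\Big).
\end{aligned}\tag{14}
$$
The outputs marked $\pm$ are those of the state in layer $\ell$. In forward pass $t$, the eigenvalue $\lambda_b^{\ell+1}$ refers to the sites $\mathcal I_{t-1}$. For $t=0$, we have $A^\ell=0$ and there is no such error.

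### D.3 The gates restore non-degeneracy

Suppose a state satisfies the hypotheses of Lemma 3, with entries bounded by $K_1$ and distances at least $1/K_1$. With $M=\operatorname{diag}(0,2AB)-K_0I/2$,
$$
\operatorname{diag}(0,\Psi_Q)=M\Sigma+\Sigma M^\top+\operatorname{diag}\big(K_0,\ \Phi(Q)+K_0Q+2AGA^\top\big)+O(\kappa).
$$
By Lemma 1 and compactness, the block-diagonal term is uniformly positive definite. Once $\kappa$ and $\mathcal E$ are small, Lemma 3 and (13) give
$$\operatorname{Gram}(\hat h^\ell)\succeq(I+\epsilon^2M)\Sigma^\ell(I+\epsilon^2M)^\top+c_0\epsilon^2I.$$
Consequently,
$$\lambda_{\min}(\Sigma^{\ell+1})\ge\lambda_h^\ell\ge(1-C_0/L)\lambda_{\min}(\Sigma^\ell)+c_0/L.\tag{15}$$

Similarly, with $M=2BA-K_0I/2$,
$$\Psi_G=MG+GM^\top+(K_0\mathbf 1\mathbf 1^\top-\theta/\pi)\circ G+2BQB^\top.$$
By Lemma 1 and the Schur product theorem, the third term dominates a positive multiple of $\operatorname{diag}(G_{ii})$. If also $G_{ii}\ge1/K_1$, then
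$$\lambda_{\min}(G^{\ell-1})\ge\lambda_b^\ell\ge(1-C_0/L)\lambda_{\min}(G^\ell)+c_0/L.\tag{16}$$

The constants $c_0,C_0$ depend only on $K_1$ and $|\mathcal I|$. The constant $K$ of Lemma 3 affects only how small $\kappa$ and $\mathcal E$ must be.

### D.4 Induction over passes

Put $\tau_\ell=(\ell-1)/L$ and
$$\bar\Sigma^\ell=\operatorname{diag}\big(1,\ Q(\tau_\ell)+\mathcal A^{\ell-1}Q^{\rm in}-Q(0)\big).$$
The random walk with steps in $\mathcal K$ is irreducible and aperiodic. Hence $|\mathcal A^{\ell-1}Q^{\rm in}-Q(0)|\le C\exp(-c\ell)$.

For large $L$, the distances of $\bar\Sigma^\ell$ are uniformly positive. Beyond a fixed number of layers, this follows from Lemma 2. In the first layers, it follows because the squared distances of $\mathcal A^{\ell-1}Q^{\rm in}$ are averages of those of $Q^{\rm in}$.

We can thus choose $K_1$, depending only on the limit and the data, so that the bounds required in Section D.3 hold in a fixed neighborhood of the comparison states
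$$\big(\bar\Sigma^\ell,\ A(\tau_\ell),\ G(\tau_\ell),\ (0\ \ B(\tau_\ell))\big).$$
On the sites already processed, define
$$
D_\ell=|\Sigma^\ell-\bar\Sigma^\ell|+|A^\ell-A(\tau_\ell)|,\qquad
D'_\ell=|G^\ell-G(\tau_\ell)|+|\hat B^\ell-(0\ \ B(\tau_\ell))|.
$$
We prove, pass by pass, that these errors and the prediction errors are $O(\mathcal E)$, and that
$$\lambda_h^\ell\ge c_1\ell/L,\qquad \lambda_b^\ell\ge c_1(L-\ell+1)/L.\tag{17}$$
The second bound is needed only for $\ell\ge2$.

**Forward pass.** Assume the claims for all earlier passes. We have $D_1=0$. Proceed upward as long as $D_\ell\le\mathcal E^{1/4}\sqrt{\tau_\ell}$.

Lemma 3 applies in layer $1$ because $A^1=0$. If it has applied in all layers below $\ell$, then (15) gives $\Sigma^\ell\succeq c_1\tau_\ell I$, where $c_1\in(0,1]$ depends only on $c_0,C_0$. Also,
$$|A^\ell|\le|A(\tau_\ell)|+\sqrt{\tau_\ell}\le C\sqrt{\tau_\ell},\qquad \kappa\le C(D_\ell+\mathcal E).$$
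Lemma 3 therefore applies in layer $\ell$, with $\lambda=c_1\tau_\ell$ and a constant $K$ fixed in advance.

The limit is shift invariant, so its Euler expansion takes the form
$$
\begin{aligned}
\bar\Sigma^{\ell+1}&=\mathcal A\big(\bar\Sigma^\ell+\epsilon^2\operatorname{diag}(0,Q'(\tau_\ell))\big)+O(\epsilon^4),\\
A(\tau_{\ell+1})&=\mathcal A\big(A(\tau_\ell)+\epsilon^2A'(\tau_\ell)\big)+O(\epsilon^4).
\end{aligned}
$$
The fields $\Psi$ are Lipschitz on bounded sets with distances bounded below. Earlier passes give $|R^{n,L}-R|=O(\mathcal E)$. Subtracting the Euler expansion from (13), and using Lemma 3 and (17), yields
$$
D_{\ell+1}\le\Big(1+\frac CL\Big)D_\ell+\frac CL\Big(\mathcal E\sqrt{\frac L{L-\ell}}+\exp(-c\ell)\Big).
$$
Since $\sum_{j<\ell}\sqrt{L/(L-j)}\le C(\ell-1)$, the discrete Gronwall inequality gives
$$D_\ell\le C\min(\mathcal E,\tau_\ell)\le C\sqrt{\mathcal E\tau_\ell}.$$
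For small $\mathcal E$, this improves the stopping bound. The induction thus reaches layer $L$, and (15) proves the first half of (17).

At the readout, $h_i^L=\hat h_0^L+\epsilon^2\hat h_i^L$. The concentration event and a Gaussian shift of $v$ give
$$\langle v,\hat h_0^L\rangle=O(\delta),\qquad \langle v,\hat h_i^L\rangle=\epsilon(A^+\mathbf 1)_i+O(\delta).$$
Multiplying by $\gamma=\epsilon^{-3}$ and averaging over positions gives $F_\alpha^{n,L}=F_\alpha+O(\mathcal E)$. The new error signals are therefore also accurate to $O(\mathcal E)$.

**Backward pass.** We have $D_L'=O(1/L)$. Proceed downward as long as $D'_\ell\le\mathcal E^{1/4}$. The forward bounds show that Lemma 3 applies for $\ell\ge2$, with $\lambda=c_1\tau_\ell$ and $\kappa\le C(D_\ell'+\mathcal E)$. The entries $G^\ell_{ii}$ stay bounded below, so (16) applies too.

Compare (14) with the backward Euler expansion of (4). We obtain
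$$
D'_{\ell-1}\le\Big(1+\frac CL\Big)D'_\ell+\frac CL\Big(\frac{\mathcal E}{\sqrt{\tau_\ell}}+\exp(-c\ell)\Big).
$$
Since $\sum_{\ell=2}^L\tau_\ell^{-1/2}\le2L$, it follows that $D'_\ell\le C\mathcal E$. This again improves the stopping bound, and (16) proves the second half of (17).

There are only $2(T+1)$ passes, so the induction is complete. Finally,
$$\operatorname{Gram}(\hat h^\ell)=\Sigma^\ell+O(\epsilon^2),\qquad \operatorname{Gram}(b^\ell)=G^\ell+O(\epsilon^2).$$
For $\ell\ge C\log L$, the term $\exp(-c\ell)$ is at most $1/L$. Since $L(h_i^\ell-h_j^\ell)=\hat h_i^\ell-\hat h_j^\ell$ and the limiting distances are positive, the feature and gradient bounds follow. ∎

## Appendix E. Proofs of Transfer and of the Explicit Cases

**Proof of Theorem 2.** Apply Theorem 1 at each grid point. The loss is locally Lipschitz, so, with probability at least $1-1/n$,
$$\max_{\mathcal G}|\mathrm{Val}_{n,L}-\mathrm{Val}|\le C\,\mathcal E(n,L).$$
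Using this bound at both sizes proves (a).

Under the hypotheses of (b), $\mathrm{Val}$ is analytic and nonconstant, and its minimum is smaller than both endpoint values. Its minimizers are therefore interior and finite in number. Taylor's theorem and compactness give
$$\mathrm{Val}(u)-\min\mathrm{Val}\ge c\operatorname{dist}(u,\mathcal U^\star)^{d_\star}.$$
At a grid minimizer of $\mathrm{Val}_{n,L}$, the left side is $O(\mathcal E)$, by the uniform bound and the density of the grid. ∎

**Proof of Proposition 4.** (a) The proof of Lemma 2 also applies when $uR$ is a free strictly causal parameter, and it gives analytic dependence on that parameter. At $uR=0$, we have $A=B=0$ and $\theta_{ij}'=-\theta_{ij}^2/(3\pi)$. This gives $\theta^{\rm init}$.

To first order in $uR$, the equation for $A$ is $A'_{ij}=uR_{ij}-\theta^{\rm init}_{ij}A_{ij}/\pi$. With $s=\theta_{ij}(0)/(3\pi)$,
$$
A_{ij}(1)=uR_{ij}\int_0^1\Big(\frac{1+s\tau}{1+s}\Big)^3d\tau+O(|uR|^2)=\frac{uR_{ij}}4\sum_{a=0}^3(1+s)^{-a}+O(|uR|^2).
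$$
Substitute this into (6).

(b) On the sites of time $0$, both $A$ and $B$ vanish. For the two sites of time $1$, the equations therefore give
$$
A'_{ij}=ur_j-\frac{\theta_{ij}}\pi A_{ij},\qquad
(\theta_{ii'}^2)'=-\frac2{3\pi}\theta_{ii'}^3+2(A_{i\cdot}-A_{i'\cdot})\,G\,(A_{i\cdot}-A_{i'\cdot})^\top .
$$
The first equation implies
$$A_{ij}-A_{i'j}=-\frac{ur_j}{2\pi}\big(|x_i-x_j|-|x_{i'}-x_j|\big)\tau^2+O(\tau^3).$$
By Lemma 2, the quadratic term in the second equation is nonnegative, and it is positive for small $\tau>0$. Without that term, the solution is $(\theta_{ii'}^{\rm init})^2$. Scalar comparison proves the claim.

(c) Multiply the labels by $s>0$. By (a) and induction over steps, $F/s$ converges as $s\to0$, locally uniformly in $u$, to the predictions of SGD with the fixed kernel $\Theta$. These predictions are polynomials in $u$.

Hence $\mathrm{Val}/s^2$ converges to a nonnegative polynomial. Its slope at zero is $\mathrm{Val}'(0)/s^2$, which by (a) is negative and independent of $s$. The polynomial therefore tends to infinity. For every large $U$, its value at $U$ exceeds its value at zero, and the same holds for $\mathrm{Val}$ once $s$ is small. ∎
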